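# Whom to vaccinate first in a controlled pandemic: the case of long campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccines can go first to the people most likely to die or to those most likely to transmit. We study this choice when restrictions and vaccination are optimized jointly, so as to minimize economic cost plus a price on deaths. The model is a deterministic multi-class epidemic with permanent immunity, no imported cases, some vaccine refusal in every class, and a convexity condition on the cost of restrictions. Our main results concern campaigns that last many generation times and start at a low, but not exponentially small, prevalence.

Under proportionate mixing there is a critical price of life. Below it, optimal policies infect a positive fraction of the population, and vaccinating the vulnerable first can beat vaccinating the most social first by an arbitrarily large factor. Above it, with a single-dose vaccine, every optimal policy vaccinates *exactly* in decreasing order of contact rate, until shortly before herd immunity or the horizon. Fatality rates then only break ties. When the price is far above the critical one, we also obtain a formula for the optimal death toll that does not involve fatality rates. For arbitrary positive contact matrices, we determine the least economic cost of every schedule, up to an additive constant, over a range of small death budgets.

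## I. Introduction

A government running a vaccination campaign makes two decisions at once: who receives the next dose, and how tight the restrictions should be. A dose given to a vulnerable person lowers the deaths caused by a given number of infections. A dose given to a person with many contacts lowers the restrictions needed to stop that number from growing.

Galante, Ravazzi, Garetto and Leonardi [1] formulated the joint problem for a population stratified by contact rate $r$ and fatality rate $p$. They left it unsolved and compared two orders numerically: Most Social First (MSF) and Most Vulnerable First (MVF). MSF usually gave the better trade-off, an outcome they regarded as sensitive to the correlation between $r$ and $p$. We identify a regime in which MSF is optimal for every joint distribution of $r$ and $p$.

### A. Control via non-pharmaceutical interventions

With a constant susceptible population and a convex cost, constant restrictions are the cheapest way to reach a target prevalence [1, Prop. 1]. Lemma 2 below develops that argument. A transition between suppression and mass infection was found numerically in [1], [2]. Müller et al. [3] found a related transition in an SIRS model, and computed optimal restrictions during a prescribed campaign.

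### B. Control via vaccination

Simulations show that protecting transmitters can outperform protecting the vulnerable, especially when transmission is low [4], [5]. Numerical studies of the joint problem have favored either group, depending on the scenario [1], [6], [7]. Rigorous results are available for static allocations [8], [9], and for vaccination with neither restrictions nor a limit on the delivery rate [10]. We know of no earlier theorem identifying the optimal order in the joint problem.

### C. Main contribution

Let $T$ be the horizon, over which the campaign is spread, and let $\kappa$ be the price of deaths. The first three results assume proportionate mixing, $T\to\infty$, $\kappa/T\to k$, and low initial prevalence (Assumption 2).

1. An explicit variational problem gives the limiting optimal cost and a threshold $k^*$ separating mass infection from suppression (Theorem 2). Below $k^*$, MVF can be arbitrarily better than MSF (Proposition 2).
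2. For $k>k^*$ and a single dose, every optimal schedule equals MSF for all large finite $T$, up to any fixed fraction of the horizon before herd immunity and before the end (Theorem 3). This is the main result. The competitors include all schedules that mix classes or return to them.
3. For $k=\infty$, the value of the deaths still to come converges to the generation time multiplied by the marginal cost of restrictions (Theorem 4).
4. For any positive contact matrix, we give matching bounds on the trade-off between cost and deaths, over a range of small death budgets, with constants independent of the fatality rates (Theorem 1).

The mechanism is as follows. Keeping prevalence constant costs about the same at every low level, so reducing it by a fixed factor is a one-time expense. Vaccinating in an order that leaves the reproduction number higher is a daily expense. In a long campaign the second effect dominates.

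### D. Outline of the paper

Sections II and III introduce the model and the planning problem. Section IV treats general contact matrices. Section V identifies the critical price, and Section VI describes optimal policies above it. Section VII concludes. The Appendix proves the estimates on the adjoint system.

## II. Base model

There are finitely many classes $j$, with population fractions $f_j>0$ and fatality rates $p_j\ge0$. We measure deaths in units of the largest fatality rate, so that $\max_jp_j=1$. The contact matrix $K$ has positive entries. *Proportionate mixing* means $K_{jl}=r_jr_l$, where the pairs $(r_j,p_j)$ are distinct and the transmission constant is absorbed in $r_j$.

An infected person passes through the stages of a finite transient Markov chain. The entry distribution is $\alpha$, the stage occupancies evolve with matrix $-Q$, and $\beta\ge0$ lists the infectivities of the stages. Every stage is visited with positive probability, and every stage is infectious or leads to an infectious one. We normalize $\beta$ and define the mean generation time $G$ by

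$$\beta^\top Q^{-1}\alpha=1,\qquad G=\beta^\top Q^{-2}\alpha. \tag{1}$$

The SIR case of [1] has one stage, $Q=\beta=\gamma$ and $G=1/\gamma$. Latent stages are allowed.

Let $s_j(t)$ be the population fraction that belongs to class $j$ and is not protected by a vaccine. Let $d_j(t)$ be the same fraction weighted by fatality rate. Restrictions divide transmission by $\rho(t)$. With $Z_j$ the cumulative force of infection, $I_j$ the vector of infected fractions and $D$ the deaths,

$$\dot Z_j=\frac1\rho\sum_lK_{jl}\,\beta^\top I_l,\qquad
\dot I_j=S_j\dot Z_j\,\alpha-QI_j,\qquad
\dot D=\sum_jd_je^{-Z_j}\dot Z_j. \tag{2}$$

Here $S_j=s_je^{-Z_j}$ is the susceptible fraction. Initially $Z=0$, $D=0$ and $I=\iota\bar I$, where $0<\iota\le1$ and $\bar I$ is a fixed positive vector with $|\bar I|=1$. Throughout, $|\cdot|$ is the $\ell^1$ norm, and $D$ without an argument means $D(T)$.

Write $R(S)$ for the spectral radius of $\operatorname{diag}(S)K$. We put $\mathcal R(t)=R(S(t))$ and assume $R_0=R(f)>1$.

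**Remark 1 (Scope).** Depletion of susceptibles is kept in full. Unlike [1], we charge deaths at the time of infection, offer doses without screening for past infection, and impose no interval between doses. There is no waning, importation or saturation of intensive care.

## III. Epidemic control

### A. Control via non-pharmaceutical interventions

The planner chooses a measurable $\rho:[0,T]\to[1,\rho_{\max}]$, where $T\ge1$ and $\rho_{\max}>R_0$. The economic cost is $E=\int_0^T\mathfrak C(\rho)\,dt$.

**Assumption 1.** $\mathfrak C(1)=0$, and the marginal cost $\mathfrak m(\rho)=\rho\,\mathfrak C'(\rho)$ is Lipschitz and strictly increasing on $[1,\rho_{\max}]$, with $\mathfrak m(1)=0$.

This assumption is in force throughout. It covers $(\rho-1)^a$ for $a\ge2$, including the reference cost of [1]. We extend $\mathfrak C$ and $\mathfrak m$ by zero below $1$. The function

$$b(\rho,R)=\mathfrak C(\rho)-\mathfrak C(R)-\mathfrak m(R)\log(\rho/R)$$

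is continuous and nonnegative. For $\rho\ge1$ it vanishes only at $\rho=\max(R,1)$.

### B. Control via vaccination prioritization

A fraction $\nu\in(0,1)$ of each class refuses vaccination. A *schedule* $n$ lists the cumulative first and second doses as nondecreasing Lipschitz functions of $\tau=t/T\in[0,1]$. For a fixed supply $\xi>0$, it satisfies

$$n(0)=0,\qquad n_{j2}\le n_{j1}\le(1-\nu)f_j,\qquad \sum_j(n_{j1}'+n_{j2}')\le\xi.$$

One and two doses give full protection with probabilities $0<v_1\le v_2\le1$. Among unprotected recipients, fatality is divided by $q\ge1$. Thus

$$s_j=f_j-v_1n_{j1}-(v_2-v_1)n_{j2},\qquad
d_j=p_j\Big[f_j-n_{j1}+\frac{s_j-f_j+n_{j1}}q\Big]. \tag{3}$$

In particular, $s_j\ge\nu f_j$ and $\nu p_jf_j\le d_j\le s_j$. A *single-dose* vaccine corresponds to $n_{j2}\equiv0$. In that case we consider the two policies of [1], each using the full supply.

**MSF Policy.** Complete the classes one at a time by decreasing $r_j$, breaking ties by decreasing $p_j$.

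**MVF Policy.** Complete them by decreasing $p_j$, breaking ties by decreasing $r_j$.

Define

$$W(n)=\int_0^1\mathfrak C\big(R(s(n(\tau)))\big)\,d\tau,\qquad W^*=\min_nW(n)>0.$$

This is the average cost of preventing growth when infections confer negligible immunity. It involves neither $p$ nor $q$.

**Proposition 1 (Greedy schedule).** *Under proportionate mixing, one schedule $n^*$ minimizes $R(s(n(\tau)))$ for all $\tau$ at once.*

- *For a single dose, it is MSF.*
- *For two doses with $2v_1\ge v_2$, it orders the doses by their gains $r_j^2v_1$ and $r_j^2(v_2-v_1)$, with first doses ahead in a tie.*
- *For $2v_1<v_2$, it gives both doses together, by decreasing $r_j$.*

*Proof.* Here $R(s)=\sum_jr_j^2s_j$. The first two cases are fractional knapsack problems with budget $\xi\tau$, and the greedy solution respects $n_{j2}\le n_{j1}$. In the third case,
$$v_1n_{j1}+(v_2-v_1)n_{j2}\le \tfrac12v_2(n_{j1}+n_{j2}),$$
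with equality when $n_{j1}=n_{j2}$, so the same argument applies. ∎

We write $R^*(\tau)=R(s(n^*(\tau)))$.

### C. The planning problem

A *policy* is a pair $(\rho,n)$. It is *optimal* if it minimizes

$$J=E+\kappa D. \tag{4}$$

Optimal policies exist by the direct method: the set of schedules is compact, the dynamics are affine in $1/\rho$, and $\mathfrak C$ is convex in $1/\rho$. Denote the minimum by $J^*$.

Under proportionate mixing, $Z_j=r_jz$ for a scalar $z$. With $Y=\sum_jr_jI_j$, system (2) reduces to

$$\dot z=\frac{\beta^\top Y}\rho,\qquad \dot Y=R(n,z)\,\dot z\,\alpha-QY,\qquad \dot D=P(n,z)\,\dot z, \tag{5}$$

where $R(n,z)=\sum_jr_j^2s_je^{-r_jz}$ and $P(n,z)=\sum_jr_jd_je^{-r_jz}$.

Unless stated otherwise, $C$ and $c$ are positive constants independent of $T$, $\kappa$, $\iota$, $p$ and the policy. We write $X\asymp X'$ for $cX'\le X\le CX'$.

**Lemma 1 (A priori bounds).** *For every policy, $Z_j\le C$, every coordinate of $I$ is at least $c|I|$, and $\log|I|$ is $C$-Lipschitz. Moreover,*

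$$\dot Z_j\asymp\dot D\asymp|I|,\qquad \max_t|I(t)|\le CD.$$

*Proof.* Cumulative incidence in class $j$ is at most $f_j$. Integrating the equation for $I_j$ and multiplying by $\beta^\top Q^{-1}\ge0$ gives $\int\beta^\top I_j\,dt\le C$. Hence $Z_j\le C$ and $S_j\ge c$.

It follows that $\dot I=M(t)I$, where $M(t)$ lies entrywise between two fixed irreducible matrices with nonnegative off-diagonal entries. This gives the Lipschitz bound. It also shows that the propagator over one unit of time has all entries in $[c,C]$. Together with $\bar I>0$, this proves the bound on the coordinates.

Therefore $\dot Z_j\asymp|I|$. The class with $p_j=1$ gives the lower bound in $\dot D\asymp|I|$. The last claim follows by integrating over a unit interval containing $t$. ∎

## IV. The trade-off between economic cost and deaths

In this section $K$ is any positive matrix. The first step is a lower bound valid for arbitrary, possibly oscillating, restrictions. The weighted logarithm used in its proof is a classical device for Perron roots; see Kingman [11] and Donsker and Varadhan [12].

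**Lemma 2 (Cost inequality).** *Put $x=\log|I|$ and $\psi(t)=G\,\mathfrak m(\mathcal R(t))$. For every policy,*

$$E\ge\int_0^T\big[\mathfrak C(\mathcal R)+b(\rho,\mathcal R)\big]dt+\psi(0)x(0)-\psi(T)x(T)-\int_0^Tx\,|\dot\psi|\,dt-C. \tag{6}$$

*Proof.* We have $M=F/\rho-V$, where $F=(\operatorname{diag}(S)K)\otimes\alpha\beta^\top$ and $V=\mathrm{Id}\otimes Q$. Let $\hat w,\hat\ell$ be right and left Perron vectors of $\operatorname{diag}(S)K$ with $\hat\ell^\top\hat w=1$. Put

$$w=\hat w\otimes Q^{-1}\alpha,\qquad \ell=G^{-1}\hat\ell\otimes Q^{-\top}\beta,\qquad A=F/\mathcal R-V.$$

Both vectors are positive. By (1),
$$Aw=0,\qquad \ell^\top A=0,\qquad \ell^\top w=1,\qquad \ell^\top Fw/\mathcal R=1/G.$$

Let $\pi_i=\ell_iw_i$ and $y_i=\log(I_i/w_i)$. Apply $e^u\ge1+u$ to each term coming from $F$, with $u=\log(\mathcal R/\rho)+y_{i'}-y_i$. Apply it also to each off-diagonal term of $-V$, with $u=y_{i'}-y_i$. This gives

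$$\begin{aligned}
\sum_i\pi_i\frac{\dot I_i}{I_i}&=\sum_{i,i'}\ell_iM_{ii'}w_{i'}e^{y_{i'}-y_i}\\
&\ge\frac1G\log\frac{\mathcal R}\rho+\sum_{i,i'}\ell_iA_{ii'}w_{i'}(1+y_{i'}-y_i)=\frac1G\log\frac{\mathcal R}\rho.
\end{aligned} \tag{7}$$

Consequently
$$\mathfrak C(\rho)\ge\mathfrak C(\mathcal R)+b(\rho,\mathcal R)-\psi\sum_i\pi_i\frac{d}{dt}\log I_i.$$

Each $\psi\pi_i$ is a Lipschitz function of $S$, whose coordinates are nonincreasing. Its total variation is therefore at most $C$. Lemma 1 gives $|\log I_i-x|\le C$. Integration by parts now yields (6), because $\sum_i\pi_i=1$ and $\dot\psi\le0$. ∎

For a schedule $n$, let $R_1=R(s(n(1)))$, $\psi_0=G\,\mathfrak m(R_0)$ and $\psi_1=G\,\mathfrak m(R_1)$. For a death budget $B>0$, define

$$\Phi(n,B)=T\,W(n)+\psi_0\log\frac\iota B+(\psi_0-\psi_1)\log T.$$

**Theorem 1 (Efficient frontier).** *There is a constant $C$ such that the following hold for every schedule $n$ and all fatality rates.*

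*(a) Every control with $D\le B$ satisfies $E\ge\Phi(n,B)-C(1+TB)$.*

*(b) If $C\iota\le B\le T\iota$, some control satisfies $D\le B$ and $E\le\Phi(n,B)+C$.*

*In particular, the least economic cost is $\Phi(n,B)+O(1)$ when $C\iota\le B\le\min(T\iota,1/T)$.*

*Proof.* (a) The bound decreases in $B$, so take $B=D$. By Lemma 1,
$$x(T)\le\log(CD),\qquad |\dot\psi|\le C(1/T+|I|),\qquad |\mathcal R-R(s(n))|\le CD.$$
We also have $x\le\log(D/T)+\log_+(T|I|/D)$, and

$$\int_0^T\log_+\Big(\frac{T|I|}D\Big)\Big(\frac1T+|I|\Big)dt\le\Big(\frac1D+\log(CT)\Big)\int_0^T|I|\,dt\le C(1+TD).$$

Substitution in (6) gives
$$E\ge TW(n)+\psi_0\log(\iota/D)+(\psi_0-\psi(T))\log T-C(1+TD).$$
Since $\psi(T)\le\psi_1$, part (a) follows.

(b) Let $B'=B/L$, where the constant $L\ge1$ will be chosen below. Put $t_1=B'/\iota\le T$ and $t_2=2G/\log R_1$, and consider the target profile

$$y(t)=B'\Big[\frac1T+\frac{t_1}{(t+t_1)^2}+\frac{t_2}{(T-t+t_2)^2}\Big].$$

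If $R_1\le1$, then $\psi_1=0$ and all terms involving $t_2$ are omitted. With $R_n(t)=R(s(n(t/T)))$, take

$$\theta=-G\,\dot y/y,\qquad \rho=\max(R_n,1)\,e^\theta.$$

We have $-2G/t_2\le\theta\le2G/t_1$. The control is therefore admissible once $t_1\ge2G/\log(\rho_{\max}/R_0)$, which the hypothesis $B\ge C\iota$ ensures. Direct calculation gives

$$\iota\le y(0)\le3\iota,\qquad \int_0^T y\,dt\le3B',\qquad \theta^2+|\dot\theta|\le \frac C{(t+t_1)^2}+\frac C{(T-t+t_2)^2}.$$

In particular $\int_0^T(\theta^2+|\dot\theta|)\,dt\le C$.

Let $F_n$ be $F$ with $s(n)$ in place of $S$. Then $M\le e^{-\theta}F_n/R_n-V$ entrywise. By the identities preceding (7), the latter matrix has Perron eigenvalue $-\theta/G+O(\theta^2)$. Its normalized left eigenvector $\tilde\ell$ is positive and smooth in $(n,\theta)$, which ranges over a fixed compact set. Hence

$$\frac d{dt}\log(\tilde\ell^\top I)\le\frac{\dot y}y+C\Big(\theta^2+|\dot\theta|+\frac1T\Big).$$

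Thus $|I|\le Cy$ and $D\le CB'$, with $C$ independent of $L$. Choose $L$ so that $D\le B$.

Finally, $\mathfrak C(\rho)\le\mathfrak C(R_n)+\mathfrak m(R_n)\theta+C\theta^2$. Integrate by parts, using $y\ge B'/T$ and $y(T)\ge B'/t_2$:

$$\int_0^T\mathfrak m(R_n)\theta\,dt\le\psi_0\log(3\iota)-\psi_1\log\frac{B'}{t_2}-(\psi_0-\psi_1)\log\frac{B'}T.$$

Since $\psi_1\le C/t_2$, the term $\psi_1\log t_2$ is bounded above. This proves (b). ∎

**Corollary 1 (Separation of the two decisions).** *If $T\ge C$ and $\kappa\ge CT$, every optimal policy satisfies*

$$T\,\big(W(n)-W^*\big)+\kappa D\le C\big(\log T+\kappa\iota+|\log\kappa\iota|\big).$$

*Proof.* Part (b), with a minimizer of $W$ and $B=C\iota$, gives $J^*\le TW^*+C(\log T+\kappa\iota)$. In part (a), take $B=D$ and write $\log(\iota/D)=\log\kappa\iota-\log\kappa D$. Then use $\psi_0\log\kappa D+CTD\le\kappa D/2+C$. ∎

**Remark 2 (Rate Control).** In the SIR model with proportionate mixing, the delay-free Rate Control of [1] is $\rho=\max(1,u)$, with $u=\gamma Y\sum_jr_jS_j/\lambda_C$. Start it at equilibrium, so that $u(0)=R_0$ and $\lambda_C\asymp\iota$, and use the schedule $n^*$.

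Then $\dot u\le\gamma(\mathcal R-u)$, so $u\le\min(R_0,R^*(t/T)+C/T)$. Hence $E\le TW^*+C$ and $D\le T\lambda_C$. By Theorem 1(a), no policy with as few deaths saves more than $C(1+\log T+T^2\lambda_C)$. This simple rule is thus nearly efficient whenever $T$ is large and the attack rate bound $T\lambda_C$ is small.

## V. The critical price of life

From now on mixing is proportionate. We consider a sequence of problems in which only $T$, $\kappa$ and $\iota$ vary.

**Assumption 2.** $T\to\infty$, $\ \kappa/T\to k\in(0,\infty]$, $\ \kappa\iota=o(T)$, and $\log(1/\iota)=o(T)$.

For finite $k$, the third condition says only that $\iota\to0$.

For a schedule $n$ and a nondecreasing absolutely continuous $z$ on $[0,1]$ with $z(0)=0$, put

$$\mathcal W(n,z)=\int_0^1\mathfrak C(R(n,z))\,d\tau,\qquad \mathcal D(n,z)=\int_0^1P(n,z)\,dz\le1.$$

Define

$$\mathcal V(k)=\inf_{n,z}\big(\mathcal W+k\mathcal D\big),\qquad k^*=\sup_{n,\ z\not\equiv0}\frac{W^*-\mathcal W(n,z)}{\mathcal D(n,z)}, \tag{8}$$

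and $\mathcal V(\infty)=W^*$. Thus $k^*$ is the largest saving per death that immunity through infection can provide, and $\mathcal V(k)=W^*$ exactly when $k\ge k^*$.

Uniformly in $p$, we have $W^*\le k^*\le C$. The lower bound follows by raising $z$ rapidly to a large value. The upper bound follows from
$$W^*-\mathcal W(n,z)\le W(n)-\mathcal W(n,z)\le C\min(z(1),1)\le C\mathcal D(n,z).$$

**Theorem 2 (Phase transition).** *Under Assumption 2, with one or two doses, $J^*/T\to\mathcal V(k)$. Optimal policies behave as follows.*

*(a) If $k<k^*$, then $\liminf D>0$. In particular, a positive fraction of the population is infected.*

*(b) If $k>k^*$, then $W(n)\to W^*$, and $\max(\mathcal R(\tau T),1)\to\max(R^*(\tau),1)$ uniformly. Moreover,*

$$\kappa D=o(T),\qquad \int_0^T|\rho-\max(\mathcal R,1)|\,dt=o(T). \tag{9}$$

*Proof.* Use $x\le C$ and $x(0)=-o(T)$ in (6). After rescaling time, we get for every policy

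$$J\ge T\,\mathcal W(n,z)+\kappa\,\mathcal D(n,z)+\int_0^Tb(\rho,\mathcal R)\,dt-o(T), \tag{10}$$

with $\mathcal D(n,z)=D$. For finite $k$ this gives $\liminf J^*/T\ge\mathcal V(k)$.

For the reverse inequality, fix $(n,z)$ and $\eta>0$ with $R_0>1+2\eta$. Freeze $z$ when $R(n,z)$ first reaches $1+2\eta$, if it does. This does not increase $\mathcal D$, and increases $\mathcal W$ by at most $\mathfrak C(1+2\eta)$.

Next take a fine grid $0<\tau_1<\dots<\tau_m<1$ before the freezing time. Replace $z$ by the step function that jumps to $z_i=z(\tau_i)$ at $\tau_i$, with $z_0=0$. Charge $\int_{z_{i-1}}^{z_i}P(n(\tau_i),y)\,dy$ deaths to that jump. By uniform continuity, this changes $\mathcal W+k\mathcal D$ by at most $\eta$.

We realize the step function with $\rho=\max(\mathcal R,1)e^\theta$ and $\theta\in\{0,\pm\epsilon\}$, where $1<e^\epsilon\le\min(1+\eta,\rho_{\max}/R_0)$. While $\mathcal R\ge1$,

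$$\dot Y=(e^{-\theta}\alpha\beta^\top-Q)Y.$$

So $|Y|$ grows exponentially for $\theta=-\epsilon$, stays within constant factors for $\theta=0$, and decays exponentially for $\theta=\epsilon$. When $\mathcal R<1$, the upper bounds still hold.

First bring $|Y|$ to at most $T^{-2}$ and hold it. At each time $\tau_iT$, do the following:

1. Let $|Y|$ grow to $T^{-1/2}$.
2. Hold it until $z\ge z_i$.
3. Let it decay to $T^{-2}$, and hold it there.

Since $\dot z\asymp|Y|$, each episode takes time $O(\sqrt T+\log(1/\iota))=o(T)$ and ends with $z=z_i+o(1)$. Outside the episodes, $z$ increases by $O(\iota+1/T)$. Hence $\mathcal R\ge1+\eta$ until the last episode ends, and the control is admissible. Its cost divided by $T$ converges to that of the step function. Letting $\eta\to0$ proves $J^*/T\to\mathcal V(k)$ for finite $k$.

(a) If $D\to0$ along a subsequence, then $z(T)\to0$ and (10) gives $J^*/T\ge W^*-o(1)$. This contradicts $\mathcal V(k)<W^*$.

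(b) Here $k=\infty$ is allowed. Theorem 1(b) with $B=C\iota$ gives $J^*\le TW^*+o(T)$. Since $\mathcal W\ge W^*-k^*\mathcal D$, inequality (10) yields $J^*/T\to W^*$ and

$$(\kappa-k^*T)D+\int_0^Tb(\rho,\mathcal R)\,dt=o(T).$$

This implies (9). Then $z(T)\to0$, and (10) gives $W(n)\to W^*$. The uniform convergence follows because $R(n,0)\ge R^*$, these functions are uniformly Lipschitz in $\tau$, and $\mathfrak C$ is strictly increasing above $1$. ∎

**Proposition 2 (Below the threshold MVF can win).** *For every $L$ there are a two-class population, a single-dose vaccine and a price $k<k^*$ with the following property. Under Assumption 2 and for large $T$, the least value of $J$ under MSF exceeds $L$ times its least value under MVF.*

*Proof.* For small $\epsilon$, take
$$f=(1-\epsilon,\epsilon),\quad r=(2,1),\quad p=(0,1),\quad \nu=\epsilon,\quad v_1=\xi=1,\quad \rho_{\max}=5,\quad k=\epsilon^{-1/2}.$$
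Both bounds in the preceding proof keep the schedule fixed. It therefore suffices to compare $\inf_z(\mathcal W+k\mathcal D)$ for the two schedules.

Under MVF, class 2 is complete by time $\epsilon$. Raise $z$ from $0$ to $1$ during $[\epsilon,2\epsilon]$. Afterwards $R\le4e^{-2}+\epsilon<1$, so the cost is at most $2\epsilon\,\mathfrak C(4)+\epsilon^{3/2}$.

Under MSF, class 2 receives nothing before time $1/4$. If $z(1/4)\le1/10$, then $R\ge4(3/4-\epsilon)e^{-1/5}>2$ on $[0,1/4]$, and $\mathcal W\ge\mathfrak C(2)/4$. Otherwise $k\mathcal D\ge\sqrt\epsilon\,(1-e^{-1/10})$.

The ratio of the two costs tends to infinity as $\epsilon\to0$. For small $\epsilon$ we also get $\mathcal V(k)<W^*$, so $k<k^*$. ∎

## VI. Optimal policies above the critical price

Theorem 2 shows that the greedy schedule is optimal to leading order. It leaves open whether short deviations in favor of vulnerable classes are worthwhile. To exclude them we use the optimality conditions. In this section and the Appendix, constants may also depend on $p$ and $k$.

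Along an optimal policy, define the adjoint variables $\omega$ and $\zeta$ of $Y$ and $z$ by $\omega(T)=0$, $\zeta(T)=0$ and

$$-\dot\omega=\Big(\frac{\mathcal R}\rho\beta\alpha^\top-Q^\top\Big)\omega+\frac\varphi\rho\,\beta,\qquad
-\dot\zeta=\kappa P_z\dot z+R_zh, \tag{11}$$

where $P_z,R_z\le0$ are partial derivatives in $z$, and

$$\varphi=\kappa P+\zeta,\qquad h=\dot z\,\alpha^\top\omega.$$

The quantity $\varphi$ is the price of exposure, net of the value of the immunity it creates. Put also $U=\omega^\top Y$ and $\Sigma=\varphi\dot z+\mathcal Rh$. Equations (5) and (11) give $\dot U=-\varphi\dot z$.

The set of policies is convex, and there are no constraints on the state. The first variation

$$\delta J=\int_0^T\Big[(\mathfrak m(\rho)-\Sigma)\frac{\delta\rho}\rho+\kappa\dot z\,\delta P+h\,\delta R\Big]dt \tag{12}$$

is therefore nonnegative in every admissible direction. Here $\delta P$ and $\delta R$ are the changes caused by $\delta n$ at fixed $z$. In particular,

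$$\mathfrak m(\rho)=\min\big(\Sigma,\mathfrak m(\rho_{\max})\big)\quad\text{a.e. on }\{\Sigma\ge0\}. \tag{13}$$

The next lemma is proved in the Appendix.

**Lemma 3 (Adjoint estimates).** *Let Assumption 2 hold with $k>k^*$. For large $T$:*

*(a) $\varphi\asymp\kappa$ and $|\zeta|\le CT$ on $[0,T]$. Thus $U$ is nonnegative and nonincreasing.*

*(b) $h>0$ and $h\ge cU-C\kappa|Y|$ on $[0,T)$.*

*Moreover:*

*(c) $U(\tau T)\to G\,\mathfrak m(R^*(\tau))$ and $\kappa|Y(\tau T)|\to0$, locally uniformly for $\tau\in(0,1)$.*

### A. The optimal order

**Theorem 3 (Exact optimality of MSF).** *Assume proportionate mixing, a single-dose vaccine, and Assumption 2 with $k>k^*$. Fix $\tau^\circ\in(0,1)$ with $R^*(\tau^\circ)>1$. For all sufficiently large $T$, the schedule of every optimal policy coincides with MSF on $[0,\tau^\circ]$.*

*Proof.* Write $n_j=n_{j1}$ and $\chi=1-(1-v_1)/q>0$. By (3) and (12), a variation of the schedule gives

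$$\delta J=-\sum_j\int_0^Tg_j(t)\,\delta n_j(t/T)\,dt,\qquad g_j=e^{-r_jz}\big(v_1r_j^2h+\chi\kappa r_jp_j\dot z\big).$$

Treat unused supply as an extra class of lowest priority, with unlimited size and $g=0$. Let
$$\tau_1=\tfrac12\min\Big\{1,\ \min_j\frac{(1-\nu)f_j}\xi\Big\}.$$
We claim that for large $T$, whenever $j$ precedes $l$ in the MSF order,

$$\int_t^{t'}(g_j-g_l)>0\qquad\text{if }\ t\le\tau^\circ T,\quad t<t'\le T,\quad t'\ge\tau_1T. \tag{14}$$

If $l$ is the extra class, or if $r_j=r_l$ and $p_j>p_l$, the integrand is positive. Suppose $r_j>r_l$. Since $z(T)\to0$, Lemma 3(b) gives

$$g_j-g_l\ge cU-C\kappa|Y|.$$

Choose $0<\epsilon\le\tau_1/2$ with $\tau^\circ+\epsilon<1$ and $R^*(\tau^\circ+\epsilon)>1$. By Lemma 3, $U\ge c_1$ on $[0,(\tau^\circ+\epsilon)T]$, for some $c_1>0$ independent of $T$.

If $t'-t\ge\epsilon T$, the integral is at least $cc_1\epsilon T-C\kappa D$, which is positive by (9). Otherwise $[t,t']\subset[\tau_1T/2,(\tau^\circ+\epsilon)T]$, where $\kappa|Y|\to0$ uniformly. The integrand is then positive. This proves (14).

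Let $\bar\tau_j$ be the first time at which class $j$ is complete, or $1$ if it never is. Then $\bar\tau_j\ge2\tau_1$. Suppose that a class $l$ of lower priority receives a positive amount before $\min(\bar\tau_j,\tau^\circ)$. It then does so before some $\tau'<\min(\bar\tau_j,\tau^\circ)$.

If $j$ is eventually complete, it receives a positive amount during $(\max(\tau',\tau_1),\bar\tau_j)$. Exchange a small part of these doses with an equal amount of the early doses of $l$. If $j$ is never complete, transfer a small amount of the early doses from $l$ to $j$.

Both changes are admissible. In both, $-\delta J$ is a positive multiple of an average of the integrals (14), with $t'=T$ in the second case. Hence $\delta J<0$, contradicting optimality.

So at almost every $\tau<\tau^\circ$ the entire supply goes to the highest incomplete class. This is the MSF schedule. ∎

For the populations of Proposition 2, raising the price of life therefore changes the better order from vulnerable first to social first.

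### B. The optimal death toll

**Theorem 4 (Deaths and marginal cost).** *Assume proportionate mixing, one or two doses, and Assumption 2 with $k=\infty$. Along optimal policies, for every $\tau\in(0,1)$,*

$$\kappa\,\big[D(T)-D(\tau T)\big]\longrightarrow G\,R^*(\tau)\,\mathfrak C'\big(R^*(\tau)\big).$$

*Proof.* Lemma 3(a) gives $\varphi=(1+o(1))\kappa P$ uniformly. Hence
$$U(\tau T)=\int_{\tau T}^T\varphi\dot z\,dt=(1+o(1))\,\kappa\,[D(T)-D(\tau T)].$$
Now apply Lemma 3(c). ∎

The limit contains neither the fatality rates nor the factor $q$. To leading order, an optimal planner offsets a deadlier disease entirely by lowering its incidence.

For illustration, take the values $G=8$ days, $R_0=6$ and $\mathfrak C=(\rho-1)^2$ of [1]. As $\tau\downarrow0$, the limit tends to $480$, the cost of about 19 days of restrictions at level $\rho=6$.

## VII. Conclusions

For long campaigns starting at low prevalence under proportionate mixing, the choice of priority depends on whether the planner uses infection to build immunity. If so, protecting the vulnerable first can be far better. Above the critical price of life, the planner suppresses the epidemic. With a single dose, contact rates then fix the order exactly until shortly before herd immunity or the horizon, whatever their correlation with fatality.

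We have not evaluated the constants, so we do not claim that any particular COVID-19 campaign lay in this regime. The argument also requires that prevalence can be lowered freely. Imported cases, or a floor on incidence of the kind discussed in [1], would limit that freedom and are not covered.

## Appendix: Additional proofs

*Proof of Lemma 3.* Put $\delta=(1-k^*/k)/2>0$. We have $\varphi(T)=\kappa P$ and $P\asymp1$. Let $[t_0,T]$ be the largest interval on which $\varphi\ge\delta\kappa P$. We first work on this interval, and then show that $t_0=0$.

**Step 1: positivity.** Read backward in time, the equation for $\omega$ has an irreducible matrix with nonnegative off-diagonal entries, and a nonzero nonnegative source. So $\omega>0$ and $h>0$ on $[t_0,T)$. Hence $\zeta\le0$ and $\varphi\asymp\kappa$ there, and $U$ is nonnegative and nonincreasing.

For $t\le T-1$, variation of constants gives $\omega(t)=\Pi\,\omega(t+1)+\tilde\omega$. The entries of $\Pi$ lie in $[c,C]$, and those of $\tilde\omega$ in $[0,C\kappa]$. For $t>T-1$ we have $|\omega|\le C\kappa$. In both cases $\alpha^\top\omega\ge c|\omega|-C\kappa$.

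By Lemma 1, $\dot z\asymp|Y|$ and $U\asymp|\omega||Y|$. Therefore

$$cU-C\kappa|Y|\le h\le CU,\qquad \Sigma\asymp U+\kappa|Y|. \tag{15}$$

**Step 2: an upper bound on $U$.** By (13) and (15), there is a constant $L$ such that $\rho=\rho_{\max}$ almost everywhere on $\{U>L\}$. This set is empty or an interval starting at $t_0$. On it $|Y|$ decays exponentially, because $\mathcal R/\rho\le R_0/\rho_{\max}<1$. Integrating $\dot U=-\varphi\dot z$ and using $|Y(t_0)|\le CD$, we obtain

$$U(t)\le L+C\kappa D\,e^{-c(t-t_0)},\qquad t_0\le t\le T. \tag{16}$$

**Step 3: $t_0=0$.** By (9), the set $\{\rho=\rho_{\max}\}$ has measure $o(T)$. By (9), (15) and (16), the integral of $\Sigma$ over its intersection with $[t_0,T]$ is $o(T)$. On the rest of $[t_0,T]$, we have $\Sigma=\mathfrak m(\rho)$. Also $\int_{t_0}^T\varphi\dot z\,dt\le\kappa D=o(T)$. Using (9) once more,

$$\int_{t_0}^T|h-\mathfrak C'(\mathcal R)|\,dt=o(T).$$

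Insert this in (11), and recall that $z(T)\to0$. Uniformly for $t\in[t_0,T]$,

$$-\zeta(t)=T\int_{t/T}^1\mathfrak C'(R(n,0))\,|R_z(n,0)|\,d\tau+o(T). \tag{17}$$

Suppose $t_0>0$ along a subsequence. We may assume $t_0/T\to\tau_0$ and $n\to\bar n$ uniformly, where $W(\bar n)=W^*$ by Theorem 2.

Test the definition of $k^*$ with $\bar n$ and a path $z$ that rises from $0$ to $\epsilon$ on a short interval starting at $\tau_0$. Shrink the interval, and then let $\epsilon\to0$. This gives

$$\int_{\tau_0}^1\mathfrak C'(R(\bar n,0))\,|R_z(\bar n,0)|\,d\tau\le k^*P(\bar n(\tau_0),0),$$

an inequality that is trivial when $\tau_0=1$. By (17),
$$\varphi(t_0)\ge(\kappa-k^*T)P-o(T)=(2\delta-o(1))\,\kappa P,$$
with $P$ evaluated at $t_0$. This contradicts $\varphi(t_0)=\delta\kappa P$.

Thus $t_0=0$ for large $T$. Parts (a) and (b) follow from Step 1 and (17).

**Step 4: the limit of $U$.** Fix $\tau\in(0,1)$ with $R^*(\tau)>1$, and put
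$$\Gamma=|\rho-\max(\mathcal R,1)|+\kappa|Y|.$$
By (9), $\int_0^T\Gamma\,dt\le\epsilon_TT$ for some $\epsilon_T\to0$ with $\epsilon_T\ge1/T$.

The interval $[\tau T,(\tau+\sqrt{\epsilon_T})T]$ contains $\lfloor\epsilon_T^{3/4}T\rfloor$ disjoint windows of length $\epsilon_T^{-1/4}$. On one of them the integral of $\Gamma$ is at most $2\epsilon_T^{1/4}$. Let $t_T$ be its midpoint. Then $t_T/T\to\tau$, and $\Gamma(t_T+\cdot)\to0$ in $L^1_{\rm loc}(\mathbb R)$.

Consider the functions
$$Y(t_T+\cdot)/|Y(t_T)|\qquad\text{and}\qquad |Y(t_T)|\,\omega(t_T+\cdot).$$
By Lemma 1, (11) and (16), they are locally bounded and equicontinuous. Moreover $\mathcal R/\rho\to1$ and the rescaled source in (11) tends to zero, both in $L^1_{\rm loc}$. Any subsequential limits are thus nonnegative solutions on $\mathbb R$ of

$$\dot{\bar Y}=A_0\bar Y,\qquad -\dot{\bar\omega}=A_0^\top\bar\omega,\qquad A_0=\alpha\beta^\top-Q.$$

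The quantities $\beta^\top Q^{-1}\bar Y$ and $\bar\omega^\top Q^{-1}\alpha$ are conserved, so both solutions are bounded on $\mathbb R$. Zero is a simple eigenvalue of $A_0$, and all other eigenvalues have negative real part. Hence

$$\bar Y=a\,Q^{-1}\alpha,\qquad \bar\omega=a'\,Q^{-\top}\beta$$

for constants $a,a'$. By (1), $U(t_T)\to G\,aa'$, while $\Sigma(t_T+\cdot)\to aa'$ locally in measure.

We also have $\mathfrak m(\rho(t_T+\cdot))\to\mathfrak m(R^*(\tau))<\mathfrak m(\rho_{\max})$ locally in measure. So (13) forces $aa'=\mathfrak m(R^*(\tau))$, and $U(t_T)\to G\,\mathfrak m(R^*(\tau))$.

This holds for every $\tau\in(0,1)$ with $R^*(\tau)>1$. The function $U$ is nonnegative and nonincreasing, while $\mathfrak m(R^*)$ is continuous and vanishes once $R^*\le1$. Therefore $U(\tau T)\to G\,\mathfrak m(R^*(\tau))$ locally uniformly on all of $(0,1)$.

Finally, Lemma 1 and part (a) give $\kappa|Y(t)|\le C\,[U(t)-U(t+1)]$. This proves (c). ∎
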